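# PORTFOLIO CHOICE WITH JUMPS: A PROOF BY AVERAGING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the solution of Aït-Sahalia, Cacho-Diaz and Hurd to the infinite-horizon consumption-portfolio problem with power utility, finite-variation Lévy jumps and nonsingular Brownian covariance. We assume, as their solution requires, that the candidate consumption rate is positive and, for risk aversion $\gamma<1$, that large jumps have a moment of order $1-\gamma$. The proof averages an arbitrary policy with the candidate and compares the average with one half of the candidate. This gives optimality and uniqueness among all policies with nonnegative wealth, with no first-order condition for the portfolio, no transversality condition and no perturbation limit.

**1. Introduction.** An investor who holds many assets cannot diversify away a crash that hits all of them. Aït-Sahalia, Cacho-Diaz and Hurd (2009), henceforth ACH, determined the best response to this risk in the model of Merton (1971), extended by Lévy jumps of finite variation and with a nonsingular Brownian covariance matrix.

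Their main result is developed in their Sections 2, 3 and 5 rather than displayed as a theorem. It has two parts. First, a power utility investor should hold constant portfolio weights, which minimize an explicit convex function, and should consume an explicit fraction $K$ of wealth per unit of time, provided $K>0$. Second, if the covariance matrix preserves a subspace containing the jumps, the weights separate into a Merton portfolio orthogonal to that subspace and the solution of a problem within it.

The second part is linear algebra, and the difficulty lies in the first. ACH obtain their policy from the Hamilton–Jacobi–Bellman equation and check transversality along that policy. A complete proof must also rule out every competitor. A competitor's wealth may reach zero, and its stochastic integrals need not be martingales. When risk aversion exceeds one, transversality fails even for an investor who holds only the riskless asset and consumes quickly.

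Three ways of dealing with competitors are in use.[^1] The first is duality, applied to Lévy markets by Kallsen (2000). It constructs a state-price density from the first-order condition for the weights. With jumps, one must differentiate an integral whose integrand is singular at the solvency boundary, and the condition may hold only as an inequality. The second is dynamic programming. Nutz (2012) solves a more general Lévy model, on a finite horizon, using a general verification theory for Bellman equations. Biffis, Di Girolami, Federico and Gozzi (2025) treat the Black–Scholes case with risk aversion above one, using the dynamic programming principle and a budget inequality.

The third way, and the closest to ours, is the Black–Scholes proof of Herdegen, Hobson and Jerome (2021), which refines an idea of Davis and Norman (1990). They add $\varepsilon$ times the candidate to the competitor, use the added part as a lower bound, and let $\varepsilon$ tend to zero. As Gutekunst, Herdegen and Hobson (2025, proof of Theorem 3.7) record, this takes three facts about the candidate: its expected utility, a transversality condition, and the true martingale property of its value process.

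We owe to Herdegen, Hobson and Jerome the idea of mixing in the candidate to obtain a lower bound. Our contribution is to simplify its use in two ways.

- We *subtract* the lower bound before taking any limit. The terminal term is then nonnegative for every risk aversion and can be dropped. Of the three facts above, only the candidate's expected utility is needed.
- We mix in the fixed proportion one half and finish by concavity. This removes the family of perturbed problems and its limit, and the same inequality gives uniqueness.

The argument compares values of the static objective and never differentiates it, so a binding solvency constraint is not a separate case. Beyond basic Itô calculus, it uses only the compensation and exponential formulas for Poisson random measures.

We also prove the separation and its consequences, for which we claim no new idea. We allow any nonsingular covariance matrix, as ACH do for a single jump direction in their Section 5.4; see also Jin and Zhang (2012).

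Section 2 sets up the model and the candidate policy. Section 3 proves optimality. Section 4 gives the separation, the large market limit and the explicit weights. Section 5 treats logarithmic utility and, in a specified class of policies, exponential utility. Section 6 concludes.

[^1]: For earlier work on the Lévy problem, see also Framstad, Øksendal and Sulem (2001), who treat one stock, and the references in ACH and Nutz (2012).

## 2. The model and the candidate policy.

2.1. *Asset returns.* The filtration satisfies the usual conditions. There is a riskless asset with constant interest rate $r$, and there are $n$ risky assets with returns

$$
\frac{dS_{i,t}}{S_{i,t-}}=(r+R_i)\,dt+(\sigma\,dW_t)_i+dZ_{i,t}.
$$

Here $W$ is an $n$-dimensional Brownian motion, $R$ and $\sigma$ are constant, and $\Sigma=\sigma\sigma'$ is nonsingular. The Lévy process $Z$ is independent of $W$ and equals the sum of its jumps. Both processes are adapted, with increments independent of the past of the filtration. The Lévy measure $\nu$ of $Z$ satisfies

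$$
\int\min(1,|u|)\,\nu(du)<\infty. \tag{1}
$$

In ACH, $Z=\sum_{l=1}^m J_lY_l$, with constant vectors $J_l$ and independent scalar jump processes $Y_l$.

We use two standard facts, in which sums and products run over the jump times of $Z$. The *compensation formula* [Jacod and Shiryaev (2003), Theorem II.1.8] says that, for predictable $f_t(u)$ with values in $[0,\infty]$ and any stopping time $\tau$,

$$
E\sum_{t\le\tau}f_t(\Delta Z_t)=E\int_0^\tau\!\!\int f_t(u)\,\nu(du)\,dt. \tag{2}
$$

The *exponential formula* [Kingman (1993), Section 3.2] says that, for a deterministic $\nu$-integrable function $F>-1$,

$$
E\prod_{s\le t}\bigl(1+F(\Delta Z_s)\bigr)=\exp\Bigl(t\int F\,d\nu\Bigr). \tag{3}
$$

2.2. *Policies and utility.* A policy consists of a predictable vector $\theta$ of amounts held in the risky assets and a progressively measurable consumption rate $C\ge0$. We require $\int_0^t(|\theta_s|^2+|C_s|)\,ds<\infty$ almost surely for each $t$. Wealth follows

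$$
dX_t=(rX_t+\theta_t'R-C_t)\,dt+\theta_t'\sigma\,dW_t+\theta_t'\,dZ_t,\qquad X_0=x>0. \tag{4}
$$

By (1), (2) and stopping, the last integral is an absolutely convergent sum on bounded intervals. A policy is *admissible* if $X\ge0$. This includes the solvent policies of ACH, which have $\theta_t=\omega_tX_{t-}$ with predictable càdlàg weights $\omega_t$. Since (4) is linear, the average of two admissible policies is admissible, and its wealth is the average of their wealths.

Fix $\gamma\in(0,1)\cup(1,\infty)$ and let $U(c)=c^{1-\gamma}/(1-\gamma)$ for $c>0$. Put $U(0)=U(0+)$ and $U(c)=-\infty$ for $c<0$. (ACH always put $U(0)=-\infty$. That can only lower a competitor's utility, so their convention is covered too.) Given a discount rate $\beta$, the investor maximizes

$$
\Phi(C)=E\int_0^\infty e^{-\beta t}U(C_t)\,dt.
$$

The function $\varphi(y)=U(1+y)-U(1)$ is concave, nondecreasing and upper semicontinuous, with $\varphi(0)=0$. We assume

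$$
\int\varphi(|u|)\,\nu(du)<\infty. \tag{5}
$$

For $\gamma>1$ this follows from (1). For $\gamma<1$ it says that large jumps have a moment of order $1-\gamma$.

2.3. *The static problem.* The objective function of ACH is

$$
g(w)=-w'R+\frac\gamma2\,w'\Sigma w-\int\varphi(w'u)\,\nu(du),\qquad w\in\mathbb R^n. \tag{6}
$$

Condition (5) is implicit in their solution. Under their limited liability assumption $u_i>-1$, the weights $w_i=1/(2n)$ satisfy $1+w'u\ge\max(1/2,|u|/(2n))$. If (5) failed, $g$ would equal $-\infty$ at these weights.

LEMMA 1. *The function $g$ has a unique minimizer $\omega^*$. The value $g^*=g(\omega^*)$ is finite, and $1+\omega^{*\prime}u>0$ for $\nu$-almost every $u$.*

PROOF. Monotonicity and concavity give

$$
\varphi(w'u)\le(1+|w|)\,\varphi(|u|). \tag{7}
$$

By (5), $g$ therefore takes values in $(-\infty,\infty]$, tends to $\infty$ as $|w|\to\infty$, and is lower semicontinuous by Fatou's lemma. It is strictly convex where finite, and $g(0)=0$. Hence it has a unique minimizer.

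Finiteness of $g^*$ shows that $\varphi(\omega^{*\prime}u)$ is $\nu$-integrable. Thus $1+\omega^{*\prime}u\ge0$ almost everywhere, with strict inequality if $U(0)=-\infty$.

For $\gamma<1$, let $N=\{u:1+\omega^{*\prime}u=0\}$, which has finite measure by (1). Splitting off the integral over $N$ gives $g(s\omega^*)=G(s)-\nu(N)U(1-s)$, with $G$ finite and convex on $[0,1]$. Therefore

$$
0\le g(s\omega^*)-g^*\le(1-s)\bigl(G(0)-G(1)\bigr)-\nu(N)\frac{(1-s)^{1-\gamma}}{1-\gamma}.
$$

Taking $s$ close to $1$ forces $\nu(N)=0$. $\square$

2.4. *The candidate and its utility.* Define

$$
K=\frac{\beta-(1-\gamma)(r-g^*)}{\gamma}, \tag{8}
$$

which is the constant in equation (21) of ACH. Like them, we assume $K>0$. We set $L(x)=K^{-\gamma}U(x)$.

The *candidate* is the policy $\theta_t^*=\omega^*X^*_{t-}$, $C_t^*=KX^*_{t-}$. Solving (4) gives

$$
X_t^*=x\exp\Bigl\{\bigl(r+\omega^{*\prime}R-K-\tfrac12\omega^{*\prime}\Sigma\omega^*\bigr)t+\omega^{*\prime}\sigma W_t\Bigr\}\prod_{s\le t}(1+\omega^{*\prime}\Delta Z_s).
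$$

The factors are positive by Lemma 1 and the jumps are summable. Hence almost every path of $X^*$ is bounded away from zero on bounded intervals.

Apply (3) with $F(u)=(1+\omega^{*\prime}u)^{1-\gamma}-1=(1-\gamma)\varphi(\omega^{*\prime}u)$. Together with the Gaussian moment formula and (8), this gives

$$
E\bigl[(X_t^*)^{1-\gamma}\bigr]=x^{1-\gamma}e^{(1-\gamma)(r-K-g^*)t}=x^{1-\gamma}e^{(\beta-K)t}.
$$

Integrating in time, we find that for every initial wealth $x>0$,

$$
\Phi(C^*)=L(x). \tag{9}
$$

## 3. Optimality by averaging.

THEOREM 1. *Suppose that $\Sigma$ is nonsingular, that (1) and (5) hold, and that $K>0$. Then every admissible policy with initial wealth $x$ satisfies $\Phi(C)\le L(x)$. Equality holds if and only if $(\theta,C)=(\theta^*,C^*)$ almost everywhere with respect to $dt\otimes dP$.*

We need Itô's formula only for policies to which it applies directly. Call an admissible policy *positive* if almost every path of $X$ and of $C$ is bounded away from zero on bounded intervals.

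3.1. *The loss rate of a positive policy.* The function $\chi(c)=c-K^\gamma U(c)$ has its unique minimum at $c=K$. For a positive policy, put

$$
w_t=\frac{\theta_t}{X_{t-}},\qquad c_t=\frac{C_t}{X_{t-}},\qquad A_t=e^{-\beta t}K^{-\gamma}X_{t-}^{1-\gamma},
$$

and define the loss rate

$$
\ell_t=A_t\bigl[g(w_t)-g^*+\chi(c_t)-\chi(K)\bigr]\in[0,\infty].
$$

It vanishes exactly when $w_t=\omega^*$ and $c_t=K$.

LEMMA 2. *For a positive policy there are bounded stopping times $\tau_j\uparrow\infty$ such that, for every $j$ and every stopping time $\tau\le\tau_j$,*

$$
E\Bigl[e^{-\beta\tau}L(X_\tau)+\int_0^\tau e^{-\beta t}U(C_t)\,dt\Bigr]=L(X_0)-E\int_0^\tau\ell_t\,dt. \tag{10}
$$

*Both sides are well defined in $[-\infty,\infty)$.*

PROOF. By Itô's formula, the expression in square brackets equals

$$
L(X_0)+\int_0^\tau\alpha_t\,dt+\int_0^\tau A_tw_t'\sigma\,dW_t+\sum_{t\le\tau}f_t(\Delta Z_t),
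$$

where $f_t(u)=A_t\varphi(w_t'u)$ and

$$
\alpha_t=A_t\Bigl[r-\frac\beta{1-\gamma}-\chi(c_t)+w_t'R-\frac\gamma2w_t'\Sigma w_t\Bigr].
$$

The sum converges absolutely because $L$ is locally Lipschitz on $(0,\infty)$. Definition (8) says that $r-\beta/(1-\gamma)=g^*+\chi(K)$. Hence $\alpha_t+\int f_t\,d\nu=-\ell_t$.

The continuous increasing process

$$
\int_0^t\Bigl(|\alpha_s|+A_s^2\,w_s'\Sigma w_s+\int f_s^+\,d\nu\Bigr)ds
$$

is finite, by positivity, the integrability of $(\theta,C)$, (5) and (7). Let $\tau_j$ be the smaller of $j$ and the first time it reaches $j$. For $\tau\le\tau_j$, the drift term is integrable and the Brownian integral has mean zero. Apply (2) to $f^+$ and $f^-$ separately. The first expectation is at most $j$, so the second may be subtracted from it, and (10) follows. $\square$

3.2. *Proof of Theorem 1.* Let $(\theta,C)$ be any admissible policy, with wealth $X$. Consider the *average*

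$$
(\bar\theta,\bar C,\bar X)=\tfrac12(\theta,C,X)+\tfrac12(\theta^*,C^*,X^*)
$$

and the *half* $\tfrac12(\theta^*,C^*,X^*)$. The half is the candidate for initial wealth $x/2$. Its loss rate is zero, and its utility is $L(x/2)$ by (9). The average has initial wealth $x$ and satisfies

$$
\bar X\ge X^*/2,\qquad \bar C\ge C^*/2. \tag{11}
$$

Both policies are therefore positive. Let $\bar\ell$ be the loss rate of the average.

Write (10) for both policies at $\tau$, the smaller of their two $j$th stopping times, and subtract. By (11), the terminal difference $L(\bar X_\tau)-L(X^*_\tau/2)$ is nonnegative. Dropping it leaves

$$
E\int_0^\tau\Bigl\{e^{-\beta t}\bigl[U(\bar C_t)-U(C^*_t/2)\bigr]+\bar\ell_t\Bigr\}dt\le L(x)-L(x/2).
$$

The integrand is nonnegative, again by (11). Monotone convergence as $j\to\infty$ lets us replace $\tau$ by $\infty$. Adding $\Phi(C^*/2)=L(x/2)$ shows that $\Phi(\bar C)$ is finite and that

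$$
\Phi(\bar C)\le L(x)-E\int_0^\infty\bar\ell_t\,dt.
$$

Concavity gives $U(C)\le2U(\bar C)-U(C^*)$. With (9), we conclude that

$$
\Phi(C)\le L(x)-2E\int_0^\infty\bar\ell_t\,dt\le L(x). \tag{12}
$$

The candidate attains this bound by (9). Conversely, $\Phi(C)=L(x)$ forces $\bar\ell=0$ almost everywhere, so $\bar\theta=\omega^*\bar X_-$ and $\bar C=K\bar X_-$ almost everywhere. Null sets do not affect the integrals in (4); for the jump integral this follows from (2). Thus $\bar X$ solves the same linear equation as $X^*$, and $\bar X=X^*$. The average is therefore the candidate, and hence so is $(\theta,C)$. $\square$

3.3. *A binding solvency constraint.* The first-order equation for the weights can fail within the model of ACH. Take $n=1$, $\nu(du)=e^{-u}\,du$ on $(0,\infty)$, and $R<-1$. Then $g(w)=\infty$ for $w<0$, while $g'(0+)=-R-1>0$. So $\omega^*=0$, and $g'$ never vanishes. The proof above covers this case without change.

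## 4. Portfolio separation and explicit weights.

By Theorem 1, it remains to compute the minimizer of $g$. The statements of this section concern that minimizer, which is the optimal portfolio whenever $K>0$.

4.1. *The orthogonal decomposition.* Let $\bar V$ be a subspace of dimension $d\ge1$ that carries $\nu$, such as the span of the jump vectors $J_l$. Let $V^\perp$ be its orthogonal complement, and $R^\perp$ the orthogonal projection of $R$ on $V^\perp$. Choose an $n\times d$ matrix $B$ whose columns are a basis of $\bar V$. Write $\bar\nu$ for the measure $\nu$ in the coordinates $u=Bz$, and set

$$
\Gamma=(B'\Sigma^{-1}B)^{-1},\qquad D=\Sigma^{-1}B\Gamma,\qquad \mu=D'R,\qquad \delta=\Sigma^{-1}(R-B\mu).
$$

THEOREM 2. *Suppose that $\Sigma$ is nonsingular and that (1) and (5) hold. Then $\delta\in V^\perp$ and*

$$
\omega^*=Dy^*+\frac1\gamma\,\delta, \tag{13}
$$

*where $y^*$ is the unique minimizer on $\mathbb R^d$ of*

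$$
h(y)=-y'\mu+\frac\gamma2\,y'\Gamma y-\int\varphi(y'z)\,\bar\nu(dz). \tag{14}
$$

*If also $\Sigma\bar V=\bar V$, then $Dy^*$ is the minimizer of $g$ on $\bar V$, and $\delta=\Sigma^{-1}R^\perp$.*

PROOF. The definitions give $B'D=I$, $D'\Sigma D=\Gamma$ and $B'\delta=0$. Each $w$ can thus be written uniquely as $Dy+\xi$, with $y=B'w$ and $\xi\in V^\perp$. We have $D'\Sigma\xi=\Gamma B'\xi=0$, $\xi'R=\xi'\Sigma\delta$ and $w'Bz=y'z$. Hence

$$
g(Dy+\xi)=h(y)+\frac\gamma2\Bigl(\xi-\frac\delta\gamma\Bigr)'\Sigma\Bigl(\xi-\frac\delta\gamma\Bigr)-\frac{\delta'\Sigma\delta}{2\gamma}.
$$

With Lemma 1, this proves (13).

If $\Sigma\bar V=\bar V$, the range of $D$ is $\bar V$, and $g(Dy)=h(y)$ gives the claim about $Dy^*$. By symmetry $\Sigma$ also preserves $V^\perp$. So $R=B\mu+\Sigma\delta$ is the orthogonal decomposition of $R$, and $\Sigma\delta=R^\perp$. $\square$

The last assertion is the separation in equations (30) and (69) of ACH. Neither $D$ nor $\delta$ depends on preferences or wealth. All these investors can therefore use the same $d+2$ funds: the columns of $D$, the jump-free portfolio $\delta$, and the riskless asset. This gives three funds for one jump direction and at most $m+2$ for $m$ sources of jumps.

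4.2. *The multisector economy.* Let there be $m$ sectors of $k$ assets each. Assets in sector $l$ have Brownian variance $v_l^2$. Distinct assets in sectors $l$ and $s$ have Brownian correlation $\rho_{l,s}$, with $\rho_{l,l}<1$. Each jump vector is constant within sectors, so we may take the sector indicator vectors as the columns of $B$. Put

$$
Q=(v_lv_s\rho_{l,s})_{l,s\le m},\qquad \Lambda=\operatorname{diag}\bigl(v_l^2(1-\rho_{l,l})\bigr).
$$

Then $B'B=kI$ and $\Sigma B=B(\Lambda+kQ)$. It follows that $\Gamma=Q+\Lambda/k$ and $D=B/k$, and that $\mu_l$ is the average of $R_i$ over sector $l$. On $V^\perp$, the matrix $\Sigma$ multiplies the block of sector $l$ by $\Lambda_{ll}$. For asset $i$ in sector $l$, (13) becomes

$$
\omega_i^*=\frac{y_l^*}{k}+\frac{R_i-\mu_l}{\gamma v_l^2(1-\rho_{l,l})}. \tag{15}
$$

Formulas (14) and (15) are equations (74)–(75) of ACH. For $m=1$ they are their equations (34)–(35).

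4.3. *Large markets.* Fix $\mu$, $Q$, $\Lambda$ and $\bar\nu$, with $\Sigma$ positive definite for every $k$. The minimizer $y_k$ of (14) minimizes $h_\infty(y)+\frac\gamma{2k}y'\Lambda y$, where $h_\infty$ is (14) with $Q$ in place of $\Gamma$.

Suppose that $h_\infty$ has a unique minimizer $y_\infty$. By Lemma 1 in dimension $m$, this holds when $Q$ is positive definite. ACH leave such a hypothesis implicit, but one is needed: with $Q=0$ and no jumps, $y_k=k\Lambda^{-1}\mu/\gamma$.

The two minimizing properties give

$$
0\le h_\infty(y_k)-h_\infty(y_\infty)\le\frac\gamma{2k}\bigl(y_\infty'\Lambda y_\infty-y_k'\Lambda y_k\bigr).
$$

So $(y_k)$ is bounded, and by lower semicontinuity every limit point minimizes $h_\infty$. Hence $y_k\to y_\infty$, and the jump exposure $B'\omega^*=y_k$ stays bounded. On the other hand,

$$
\omega^{*\prime}R=y_k'\mu+\frac{\delta'\Sigma\delta}\gamma,\qquad
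\omega^{*\prime}\Sigma\omega^*=y_k'\Gamma y_k+\frac{\delta'\Sigma\delta}{\gamma^2},\qquad
\delta'\Sigma\delta=\sum_{l=1}^m\frac{|R_l^\perp|^2}{\Lambda_{ll}},
$$

where $R_l^\perp$ is the block of $R^\perp$ in sector $l$. If $|R^\perp|^2$ is of exact order $k$, so are the portfolio's excess drift and Brownian variance.

4.4. *Fully explicit weights.* Let $\gamma=2$ and $Z=JY$ with $J\ne0$. Suppose that $Y$ has Lévy density $\lambda_+/z$ on $(0,1]$ and $\lambda_-/|z|$ on $[-1,0)$, with $\lambda_\pm>0$. Take $B=J$, and put $a=J'\Sigma^{-1}R/2$ and $b=J'\Sigma^{-1}J/2$. Then (13) and (14) read

$$
\omega^*=\frac12\Sigma^{-1}\Bigl(R+\frac{y^*-a}{b}J\Bigr),\qquad
h(y)=\frac{y^2-2ay}{2b}-\lambda_+\log(1+y)-\lambda_-\log(1-y),
$$

with $h=\infty$ outside $(-1,1)$. Thus $y^*$ is a root in $(-1,1)$ of the monic cubic

$$
p(y)=b(y^2-1)h'(y)=(y-a)(y^2-1)-b\lambda_+(y-1)-b\lambda_-(y+1).
$$

Since $p(-1)>0>p(1)$, there are three real roots, and $y^*$ is the middle one. With $\eta=\frac13\sqrt{a^2+3+3b(\lambda_++\lambda_-)}$, Viète's substitution gives $p(a/3+2\eta\cos\zeta)=p(a/3)+2\eta^3\cos3\zeta$. Therefore

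$$
y^*=\frac a3+2\eta\cos\Bigl(\frac13\arccos\Bigl(-\frac{p(a/3)}{2\eta^3}\Bigr)+\frac{4\pi}3\Bigr),
$$

which is equation (93) of ACH.

If instead $\lambda_-=0$, then $h$ is finite on $(-1,\infty)$ and its minimizer solves $(y-a)(1+y)=b\lambda_+$. Hence

$$
y^*=\tfrac12\Bigl(a-1+\sqrt{(a+1)^2+4b\lambda_+}\Bigr),
$$

which gives their equation (44) in the one-sector model.

## 5. Logarithmic and exponential utility.

5.1. *Logarithmic utility.* Take $\gamma=1$, $U=\log$ and $\beta>0$, and assume (5) with $\varphi(y)=\log(1+y)$. Lemma 1 is unchanged, and $K=\beta$. Set

$$
L(x)=\frac{\log(\beta x)}\beta+\frac{r-\beta-g^*}{\beta^2}.
$$

By (2), $E|\log X_t^*|$ grows at most linearly in $t$, and $E\log X_t^*=\log x+(r-\beta-g^*)t$. This gives (9).

In Lemma 2, the constant $r-\beta/(1-\gamma)$ in $\alpha_t$ is replaced by $g^*+\beta-\beta\log\beta$. This again equals $g^*+\chi(K)$, so (10) holds. Section 3.2 now applies as written. Its bound $U(C)\le2U(\bar C)-U(C^*)$ also shows that $\Phi(C)$ is well defined in $[-\infty,\infty)$. Theorems 1 and 2 therefore hold for logarithmic utility.

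5.2. *Exponential utility.* Let $U(c)=-e^{-qc}/q$, with $q>0$ and $r>0$. The solution outlined by ACH allows negative wealth and consumption, so another class of policies must be specified. We drop both sign constraints and require instead that:

- for each $t$, the variables $e^{-rqX_\tau}$, over stopping times $\tau\le t$, are uniformly integrable;
- $E[e^{-\beta t-rqX_t}]\to0$ as $t\to\infty$, which is the transversality condition of ACH.

In this class the classical argument suffices, and no averaging is needed.

Define $g$ by (6) with $rq$ in place of $\gamma$ and with $\varphi(y)=(1-e^{-rqy})/(rq)$. Condition (5) follows from (1), and the first paragraph of the proof of Lemma 1 gives a unique minimizer $\theta^*$. Put

$$
\kappa=\frac{\beta-r}{rq}-g(\theta^*),\qquad L(x)=\frac1r\,U(rx+\kappa).
$$

If $\Phi(C)>-\infty$, then $U(C)$ is locally integrable in time, and the proof of Lemma 2 applies with $w_t=\theta_t$ and $A_t=e^{-\beta t}L'(X_{t-})$. Writing $c_t=C_t-rX_{t-}-\kappa$, it gives (10) with

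$$
\ell_t=A_t\Bigl[g(\theta_t)-g(\theta^*)+c_t+\frac{e^{-qc_t}-1}q\Bigr]\ge0.
$$

Take $\tau=\tau_j\wedge t$, let $j\to\infty$, and then let $t\to\infty$. The two requirements above and monotone convergence yield $\Phi(C)\le L(x)$.

Now hold the constant amounts $\theta^*$ and consume $C^*=rX^*+\kappa$. Then $X^*-x$ is a Lévy process, and (3) shows that $e^{(r-\beta)t-rqX_t^*}$ is a martingale. This policy therefore meets both requirements and has utility $L(x)$, so it is optimal. The proof of Theorem 2 applies to $\theta^*$ with $rq$ in place of $\gamma$.

**6. Conclusions.** The obstacles to verifying the ACH policy come from competitors whose wealth or consumption becomes too small. Averaging with the candidate puts a floor under both, and the floor is itself a candidate policy of known utility. Once it is subtracted, every term is nonnegative and monotone convergence handles the infinite horizon. Concavity then transfers the bound to the original competitor. Apart from the local computation in Lemma 2, the comparison uses only the linearity of wealth, the monotonicity and concavity of utility, and the value (9).
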